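# Advice-Guided Reinforcement Learning with Episodes of Optimal Worst-Case Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider reinforcement learning in a finite Markov decision process $\mathcal M$ whose rewards come from an unknown reward machine $\mathsf A$. The agent receives advice in the form of DFAs, some of which may be wrong. The known convergence guarantee for this problem needs episodes whose length is quadratic in the size of $\mathsf A$ and grows with the size of the advice. We add a polynomial-time step to the AdvisoRL algorithm and prove almost-sure convergence to an optimal policy with episodes of length $|\mathcal M|(2|\mathsf A|-1)$, for every finite set of advice DFAs. This worst-case bound is exact: for all sizes of $\mathcal M$ and $\mathsf A$, no algorithm can guarantee convergence with one step less. Some change to AdvisoRL is necessary. With its published SAT encoding, it can need episodes exponentially long in the number of advice DFAs, even if no experience ever contradicts the advice. Using computationally inefficient learners and a known finite set of rewards, we also bound the number of counterexamples in terms of the advice, and we extend the episode bound to environments with stochastic hidden state.

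## 1 Introduction

In many reinforcement learning (RL) tasks, the reward depends on the order of past events. Reward machines describe such rewards by a finite amount of memory (Icarte et al. 2018). When the machine is unknown, the agent can infer it from experience while it learns a policy (Gaon and Brafman 2020; Xu et al. 2020).

Neider et al. (2021) let a user guide this inference by *advice*: deterministic finite automata (DFAs) that say which sequences of events may earn a positive reward. Their algorithm, AdvisoRL, follows each DFA until an observation refutes it. Their main theorem asserts almost-sure convergence to an optimal policy if episodes have length at least

$$\max\{\,2|\mathcal M|(|\mathsf A|+1)\,n_{\max},\ \ |\mathcal M|(|\mathsf A|+1)^2\,\}. \tag{1}$$

Here $|\mathcal M|$, $|\mathsf A|$ and $n_{\max}$ count the states of the environment, the true reward machine and the largest advice DFA. Under this guarantee, more detailed advice calls for longer episodes.

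We show that the exact worst-case requirement is

$$|\mathcal M|\,(2|\mathsf A|-1), \tag{2}$$

whatever the number, size and correctness of the advice DFAs. Our algorithm lets the advice determine its predictions *within* the length of an episode. It then continues these predictions *beyond* that length with as little memory as possible. We call this step *folding*. It takes polynomial time, and it needs no prior knowledge of $|\mathsf A|$ or of the dynamics.

Theorem 2 proves convergence at length (2), and Theorem 4 shows that no learner can guarantee convergence below it. Theorems 5 and 6 analyze AdvisoRL without folding. If every DFA is either refutable or compatible with $\mathsf A$, and $n_{\max}\ge2$, the exact worst-case length at which it learns the rewards is $|\mathcal M||\mathsf A|n_{\max}$. For general advice, its SAT encoding can force exponentially long episodes. In particular, (1) is not sufficient for that encoding.

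We also give two extensions for a known finite set of rewards, without regard to running time. Corollary 1 bounds the number of counterexamples by the logarithm of the number of reward functions that the correct advice leaves possible, plus an additive overhead. Theorem 3 obtains (2) when a finite stochastic hidden state drives both rewards and dynamics.

**Related work** The guarantee of Xu et al. (2020) for learning without advice uses episodes exponentially long in $|\mathcal M|$. The best bound we know of in the later reward machine literature is the product bound $|\mathcal M||\mathsf A|^2$, noted by Corazza et al. (2026). Shehab, Aspeel, and Ozay (2026) use a depth of the same form to infer machines from policies. Alsadat et al. (2024) take advice from a language model and assume that all label sequences are attainable.

Our tools come from automata theory. Linear bounds on distinguishing words go back to Moore (1956), and Larrauri and Bloem (2022) prove one under input restrictions. Their result would give length $2|\mathcal M||\mathsf A|$ for a learner that ignores the advice. Lemma 1 sharpens this by the merging argument of Hopcroft and Karp (1971). Such bounds do not by themselves handle advice, which can make a hypothesis exponentially larger than the true machine.

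Folding adapts the minimization of cover automata (Câmpeanu, Sântean, and Yu 2001; Jeż and Maletti 2011). The two extensions use halving (Littlestone 1988) and the dimension argument for probabilistic automata (Paz 1971; Tzeng 1992). Counters like the one in Theorem 6 are a standard source of long words (see, e.g., Ryzhikov 2024).

## 2 Preliminaries

We follow the model of Neider et al. (2021).

**Decision processes**

**Definition 1.** A *labeled MDP* $\mathcal M=(S,s_I,\mathit{Act},p,\gamma,\mathcal P,L)$ has finite sets $S$ of states and $\mathit{Act}$ of actions, an initial state $s_I$, transition probabilities $p(s,a,s')$, a discount factor $\gamma\in(0,1)$, a finite set $\mathcal P$ of propositions, and a labeling $L\colon S\times \mathit{Act}\times S\to2^{\mathcal P}$.

An *edge* is a triple $(s,a,s')$ of positive probability. A *trajectory* is a finite path of edges from $s_I$. The label sequences of trajectories are called *attainable*. We discard unreachable states and write $|\mathcal M|=|S|$.

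A *policy* maps histories to distributions over actions. Its *payoff* is the expectation of $\sum_{i\ge1}\gamma^ir_i$, where $r_i$ is the reward of step $i$. A *learner* runs episodes of $h$ steps from $s_I$, observes states, labels and rewards, and outputs a policy after each episode. It *converges to an optimal policy* if the payoffs of these policies tend to the optimum. The label and reward sequences of a trajectory form its *trace* $(\lambda,\rho)$.

**Reward machines**

**Definition 2.** A *reward machine* $\mathsf A$ has a finite set $V$ of states, an initial state, a transition function $V\times2^{\mathcal P}\to V$, and an output function $V\times2^{\mathcal P}\to\mathbb R$. We write $|\mathsf A|=|V|$, and $\mathsf A(\lambda)$ for the reward sequence produced on $\lambda$.

Throughout, $\mathsf A$ is the true reward machine. We also need machines that read edges. Let $E$ be the set of edges of some collection of trajectories. An *$E$-trajectory* is a trajectory that uses only edges of $E$. Let $S_E$ be the set of states on $E$-trajectories, including $s_I$.

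**Definition 3.** An *$E$-machine* $\mathsf K$ has finitely many *nodes*, each located at a state of $S_E$, and an initial node at $s_I$. For each node $x$ at $s$ and each edge $e=(s,a,s')\in E$, it has a successor node $xe$ at $s'$ and a reward $\sigma(x,e)$. All nodes are reachable from the initial node.

We write $\mathsf K[w]$ for the node reached by $w$, and $|\mathsf K|$ for the number of nodes. We write $\mathsf K\equiv_k\mathsf K'$ if two $E$-machines pay the same rewards on all $E$-trajectories of length at most $k$, and $\mathsf K\equiv\mathsf K'$ if this holds for all $k$.

A reward machine $\mathsf H$ induces an $E$-machine $E\otimes\mathsf H$, whose nodes are the reachable pairs of an MDP state and a state of $\mathsf H$. If $E$ contains all edges, we write $\mathcal M\otimes\mathsf H$. Thus
$$|\mathcal M|\le|\mathcal M\otimes\mathsf H|\le|\mathcal M||\mathsf H|.$$
We call $\mathsf H$ *equivalent* to $\mathsf A$ if $\mathcal M\otimes\mathsf H\equiv\mathcal M\otimes\mathsf A$.

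## 3 Advice

Advice is a finite set $D=\{\mathfrak D_1,\dots,\mathfrak D_\ell\}$ of DFAs over $2^{\mathcal P}$. Each claims that only the sequences it accepts can end in a positive reward.

**Definition 4.** A DFA is *compatible* with a reward machine $\mathsf H$ if it accepts every label sequence on which the last output of $\mathsf H$ is positive. It is *valid* if it accepts every attainable label sequence on which the last output of $\mathsf A$ is positive. A trace *refutes* a DFA if the DFA rejects a prefix that ends in a positive reward.

A DFA is valid exactly if no trace of any length refutes it. Every DFA compatible with $\mathsf A$ is valid. The converse fails, because a user may rule out sequences that $\mathsf A$ would reward but that cannot occur.

Advice can therefore cause two difficulties. An invalid DFA may have only long refutations. A valid DFA may force the hypothesis to spend many states on sequences that never occur. Folding removes both.

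## 4 Reinforcement Learning with Advice

Algorithm 1 maintains a sample $X$ of counterexamples, the unrefuted advice $D$, and a hypothesis $\mathsf H$, as AdvisoRL does. It also records the set $E$ of observed edges and learns its policy on a folded machine $\mathsf G$.

```
Algorithm 1: AdvisoRL with folding
Input: advice D, episode length h
1  X ← ∅;  E ← ∅;  H ← Infer(X, D);  G ← E ⊗ H;  initialize q
2  for episodes 1, 2, ... do
3      run h steps of QRM on G; let (λ, ρ) be the trace
4      add the edges of the episode to E
5      if H(λ) ≠ ρ then add (λ, ρ) to X
6      remove from D every DFA that (λ, ρ) refutes
7      if X or D changed then H ← Infer(X, D)
8      if X, D or E changed then G ← Fold_h(E ⊗ H); re-initialize q
9      output a policy that is greedy for q
```

**Inference** We require only that $\mathrm{Infer}$ returns a reward machine *consistent* with $X$, meaning that $\mathsf H(\lambda)=\rho$ for all $(\lambda,\rho)\in X$.

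The *SAT routine* of Neider et al. returns a smallest machine that is consistent with $X$ and compatible with every DFA in $D$. Its outputs are rewards that occur in $X$. We also allow the output $0$, so that a solution always exists. By *AdvisoRL* we mean the algorithm that uses this routine, runs QRM directly on $\mathsf H$, and re-initializes $q$ after each inference.

**Q-learning** QRM (Icarte et al. 2018) keeps a value $q(x,a)$ for each node and action. After traversing $e=(s,a,s')$, it updates every node $x$ at $s$ by
$$q(x,a)\leftarrow(1-\tfrac1j)\,q(x,a)+\tfrac1j\big(\sigma(x,e)+\gamma\max_{a'}q(xe,a')\big),$$
where $j$ counts the executions of $(s,a)$ since the last initialization. We assume that, given the past, every action is chosen with probability at least a fixed $\epsilon>0$. If an episode leaves $E$, Algorithm 1 finishes it with uniformly random actions and no updates. The output policy acts arbitrarily after leaving $E$.

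### Folding Reward Machines

Let $\mathsf K$ be an $E$-machine. Let $\mathrm{depth}(x)$ be the length of a shortest trajectory that reaches the node $x$. For nodes $x,y$ at the same state, write $x\approx_k y$ if they pay the same rewards along every path of at most $k$ edges of $E$ from that state. This is an equivalence relation, and it holds trivially for $k\le0$.

Process the nodes in order of nondecreasing depth. When processing $x$, look for a previously kept node $y$ at the same state with
$$y\approx_{h-\mathrm{depth}(x)}x.$$
If there is one, set $\mathrm{rep}(x)=y$. Otherwise *keep* $x$ and set $\mathrm{rep}(x)=x$.

The machine $\mathrm{Fold}_h(\mathsf K)$ consists of the kept nodes, with the initial node and rewards of $\mathsf K$. The successor of $x$ under $e$ is $\mathrm{rep}(xe)$. Unreachable nodes are deleted.

Breadth-first search on pairs of nodes finds the shortest path on which each pair differs. Folding therefore takes time polynomial in $|\mathsf K|$ and $|E|$.

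**Theorem 1.** *Let $\mathsf G=\mathrm{Fold}_h(\mathsf K)$. Then:*

1. *$\mathsf G\equiv_h\mathsf K$.*
2. *Every $E$-machine $\mathsf K'$ with $\mathsf K'\equiv_h\mathsf K$ satisfies $|\mathsf G|\le|\mathsf K'|$.*

*Proof.* Depths, successors and the relations $\approx_k$ refer to $\mathsf K$. By construction,
$$\mathrm{depth}(\mathrm{rep}(x))\le\mathrm{depth}(x)\quad\text{and}\quad\mathrm{rep}(x)\approx_{h-\mathrm{depth}(x)}x.\tag{3}$$

For the first claim, let $w$ be an $E$-trajectory of length $t\le h$. We show by induction that $y=\mathsf G[w]$ has depth at most $t$ and satisfies $y\approx_{h-t}\mathsf K[w]$. This is clear for $t=0$.

Let $t<h$, and let $e\in E$ extend $w$. Then $ye$ has depth at most $t+1$, and $ye\approx_{h-t-1}\mathsf K[we]$. By (3), both properties pass to $\mathrm{rep}(ye)=\mathsf G[we]$, which completes the induction. For $t<h$ we obtain $\mathsf G[w]\approx_1\mathsf K[w]$, so the next rewards agree.

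For the second claim, fix a shortest trajectory $w_x$ to each kept node $x$. Let $y$ and $x$ be distinct kept nodes at the same state, with $y$ processed first. Since $x$ was kept, the two nodes pay differently along some path $z$ with $|z|\le h-|w_x|$. Both $w_xz$ and $w_yz$ have length at most $h$, so $\mathsf K'$ agrees with $\mathsf K$ on them. Hence $\mathsf K'[w_x]\ne\mathsf K'[w_y]$. The same holds trivially for nodes at different states, so $x\mapsto\mathsf K'[w_x]$ is injective. ∎

### Convergence to an Optimal Policy

We first bound how long two inequivalent machines can agree.

**Lemma 1.** *Let $\mathsf K,\mathsf K'$ be $E$-machines, and let $k=|\mathsf K|+|\mathsf K'|-|S_E|$. If $\mathsf K\equiv_k\mathsf K'$, then $\mathsf K\equiv\mathsf K'$.*

*Proof.* On the disjoint union of the two node sets, let $\sim_t$ be the equivalence relation generated by the pairs $(\mathsf K[w],\mathsf K'[w])$ with $|w|<t$. These relations grow with $t$. The relation $\sim_0$ has $|\mathsf K|+|\mathsf K'|$ classes. Related nodes lie at the same state, so every $\sim_t$ has at least $|S_E|$ classes. Hence $\sim_t$ equals $\sim_{t+1}$ for some $t\le k$.

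Suppose that $x\sim_t y$ and that $e\in E$ leaves their state. Applying $e$ to a chain of generating pairs from $x$ to $y$ gives $xe\sim_{t+1}ye$, and thus $xe\sim_t ye$. The two nodes of each generating pair pay the same reward on $e$, because $|we|\le t\le k$. Hence $x$ and $y$ do too.

The initial nodes are related by $\sim_{t+1}$, hence by $\sim_t$. By induction, $\mathsf K[w]\sim_t\mathsf K'[w]$ for every $w$, and all rewards agree. ∎

For Q-learning we use the following special case of the results of Tsitsiklis (1994). In a finite discounted MDP, Q-learning converges almost surely to the optimal values if:

- every entry is updated infinitely often, with step size $1/j$ at its $j$-th update;
- the entries to update are chosen before their successors are drawn; and
- each successor has the correct conditional distribution given the past.

Several entries may be updated at once.

**Lemma 2.** *Let $h\ge|\mathcal M|$. For both Algorithm 1 and AdvisoRL, the following hold almost surely.*

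1. *The objects $X$, $D$, $\mathsf H$ and $E$ change finitely often, and the final $E$ contains all edges.*
2. *The final $\mathsf H$ satisfies $\mathcal M\otimes\mathsf H\equiv_h\mathcal M\otimes\mathsf A$, and no trace of length at most $h$ refutes a DFA in the final $D$.*
3. *From some episode on, the output policy is optimal, after every trajectory, for the rewards of the machine on which QRM runs.*

*Proof.* Let $p_{\min}$ be the least probability of an edge. Given the past, an episode follows any fixed trajectory of length $h$ with probability at least $(\epsilon p_{\min})^h$. Almost surely, each such trajectory therefore occurs infinitely often. Since $h\ge|\mathcal M|$, every edge lies on one of them.

The sets $X$ and $E$ grow within finite sets, and $D$ shrinks. This proves the first claim. If the final $\mathsf H$ erred on a trace of length $h$, that trace would lie outside $X$ by consistency, and it would later be added. Likewise, a DFA refuted by such a trace would be removed. Shorter trajectories extend to length $h$, so the second claim follows.

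For the third claim, the time of the last change is not a stopping time, so we argue as follows. For each $k$, consider the run that uses the same randomness but, after episode $k$, neither replaces the machine used by QRM nor re-initializes $q$. Condition on the first $k$ episodes, and suppose that they contain all edges. The nodes of the machine then form a finite MDP, in which action $a$ leads from $x$ to $xe$ with probability $p(e)$ for $e=(s,a,s')$. Every pair $(s,a)$ is executed infinitely often, so the cited result applies.

Almost surely, this holds for all $k$ at once, and the actual run coincides with one of these runs. Hence $q$ converges to the optimal values. There are finitely many entries, so eventually every greedy action is optimal. ∎

We can now prove the main result.

**Theorem 2.** *Let $\mathcal M$ be a labeled MDP, $\mathsf A$ its true reward machine, and $D$ any finite set of advice DFAs. Suppose that*
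$$h\ge2\,|\mathcal M\otimes\mathsf A|-|\mathcal M|,$$
*which holds in particular if $h\ge|\mathcal M|(2|\mathsf A|-1)$. Run Algorithm 1 with any consistent inference routine. Almost surely, from some episode on, $\mathsf G\equiv\mathcal M\otimes\mathsf A$, $|\mathsf G|\le|\mathcal M\otimes\mathsf A|$, and every output policy is optimal.*

*Proof.* We have $h\ge|\mathcal M|$, so Lemma 2 applies. Eventually $\mathsf G=\mathrm{Fold}_h(\mathcal M\otimes\mathsf H)$ for a fixed $\mathsf H$ with $\mathcal M\otimes\mathsf H\equiv_h\mathcal M\otimes\mathsf A$. Theorem 1, with $\mathsf K'=\mathcal M\otimes\mathsf A$, gives
$$\mathsf G\equiv_h\mathcal M\otimes\mathsf A\quad\text{and}\quad|\mathsf G|\le|\mathcal M\otimes\mathsf A|.$$
Hence $|\mathsf G|+|\mathcal M\otimes\mathsf A|-|\mathcal M|\le h$, and Lemma 1 gives $\mathsf G\equiv\mathcal M\otimes\mathsf A$. So $\mathsf G$ pays the true rewards on every trajectory, and the third claim of Lemma 2 finishes the proof. ∎

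Folding retains what the advice contributes. By Theorem 1, $\mathsf G$ always agrees with $\mathsf H$ on all $E$-trajectories of length at most $h$, including those never experienced.

More is true if the SAT routine is used, all advice is compatible with $\mathsf A$, and $h\ge|\mathcal M|(2|\mathsf A|-1)$. Then $\mathsf A$, with outputs not occurring in $X$ replaced by $0$, is always a candidate, so $|\mathsf H|\le|\mathsf A|$. Theorem 1 and Lemma 1 give $\mathsf G\equiv E\otimes\mathsf H$ throughout the run, so folding changes no prediction at all.

The proof of Theorem 2 uses neither the minimality of $\mathsf H$ nor the meaning of the advice. It therefore also covers advice that mandates positive rewards, which Neider et al. leave for future work, provided the inference routine stays consistent with $X$.

### Counting Counterexamples

The freedom to choose the inference routine lets us quantify the benefit of advice. Suppose that the outputs of $\mathsf A$ lie in a known finite set $R$. Let $D$ be the initial advice, with $|D|=\ell$. For $J\subseteq D$, consider the machines with at most $j$ states and outputs in $R$ that are compatible with every DFA in $J$. Let $\mathcal C(J,j)$ be the set of functions they compute on label sequences of length at most $h$.

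**Corollary 1.** *There is an inference routine, depending only on $R$, $D$, $h$ and the label alphabet, with the following property. Let $n=|\mathsf A|$ and $h\ge|\mathcal M|(2n-1)$. Let $D^*\subseteq D$ consist of the DFAs compatible with $\mathsf A$, and let $k=\ell-|D^*|$. Then the conclusions of Theorem 2 hold, and every run has at most*
$$\log_2|\mathcal C(D^*,n)|+\log_2\binom{\ell}{k}+\log_2\big(n(n+1)(k+1)(k+2)\big)$$
*counterexamples.*

*Proof.* For each $1\le j\le h$ and $J\subseteq D$ with $\mathcal C(J,j)\ne\emptyset$, put $i=\ell-|J|$ and spread the weight
$$\Big[j(j+1)(i+1)(i+2)\tbinom{\ell}{i}\Big]^{-1}$$
uniformly over $\mathcal C(J,j)$. The total weight is at most $1$. Since $n\le h$, the true function receives a share through $\mathcal C(D^*,n)$.

The routine returns a tree-shaped machine. At the end of each sequence of length at most $h$, it pays the reward that has the most weight among the functions consistent with $X$. Beyond length $h$ it pays $0$. This machine is consistent with $X$, so Theorem 2 applies.

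At a position where the machine errs, the functions that predict correctly carry at most half of the remaining weight. Each counterexample thus at least halves that weight. The true function is never eliminated, and taking the logarithm of its share gives the bound. ∎

### Noisy Rewards and Non-Markovian Dynamics

Neider et al. also mention non-Markovian dynamics and partial observability. The length (2) remains sufficient in the following model, which includes both.

Let $S$, $s_I$, $\mathit{Act}$, $L$ and a finite reward set $R$ be known. A hidden state $v\in\{1,\dots,n\}$ starts at $1$, and the process evolves by a kernel $\theta^*(r,s',v'\mid s,v,a)$. Both $n$ and $\theta^*$ are unknown. A history is a sequence $w$ of triples $(a,r,s')$, and policies see only histories.

For a kernel $\theta$, let $P_\theta(w)$ be the probability of the observations in $w$ when its actions are played. We say that $\theta$ *respects* a DFA if $P_\theta(w)=0$ whenever $w$ ends in a positive reward and the DFA rejects its label sequence.

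**Theorem 3.** *There is a learner for this model with the following guarantee whenever $h\ge|S|(2n-1)$. Almost surely, its payoffs tend to the optimum, and from some episode on it reports exactly the advice DFAs that $\theta^*$ respects.*

*Proof.* Let $N$ be the largest integer with $\nu:=|S|(2N-1)\le h$. Let $\Theta$ be the compact set of kernels with $N$ hidden states. After adding unused states, $\theta^*\in\Theta$.

We first show that if $\theta,\theta'\in\Theta$ agree on histories of length at most $h$, then they agree on all histories. For $w$ ending in $s$, let $\alpha(w),\alpha'(w)\in\mathbb R^N$ list the joint probabilities of its observations and each current hidden state. Let $z(w)\in(\mathbb R^{2N})^S$ equal $(\alpha(w),-\alpha'(w))$ in block $s$ and zero elsewhere. Appending a fixed triple to $w$ acts on $z(w)$ by a fixed linear map.

Let $Z$ be the space of vectors whose blocks each sum to zero, so $\dim Z=\nu$. Let $U_t$ be the span of the $z(w)$ with $|w|\le t$. Then $U_0\subseteq\dots\subseteq U_\nu\subseteq Z$ and $\dim U_0=1$. Hence $U_t=U_{t+1}$ for some $t<\nu$. This space is invariant under all the linear maps, so every $z(w)$ lies in $Z$. That is, $P_\theta=P_{\theta'}$.

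The learner plays uniformly random actions. After $k$ episodes, let $\hat P_k(w)$ be $|\mathit{Act}|^{|w|}$ times the fraction of episodes that begin with $w$, and put
$$\Theta_k=\{\theta\in\Theta:\ |P_\theta(w)-\hat P_k(w)|\le k^{-1/3}\text{ whenever }|w|\le h\}.$$
The learner chooses $\theta_k\in\Theta_k$ respecting as many DFAs as possible, or any kernel in $\Theta$ if $\Theta_k$ is empty. It reports those DFAs and outputs a policy that maximizes the payoff of the first $k$ steps under $\theta_k$.

By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $\theta^*\in\Theta_k$ for all large $k$. Each $P_\theta(w)$ is continuous in $\theta$. Hence every accumulation point of $(\theta_k)$ agrees with $\theta^*$ up to length $h$, and thus on all histories. By compactness, $P_{\theta_k}(w)\to P_{\theta^*}(w)$ for every $w$.

For fixed $T$, the payoffs of the first $T$ steps therefore converge uniformly over policies. The remaining steps contribute at most $\gamma^T\max_{r\in R}|r|/(1-\gamma)$ in absolute value. So the full payoffs converge uniformly too, and the true payoffs of the output policies tend to the optimum.

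If $\theta^*$ does not respect a DFA, some history of positive probability witnesses this. That history eventually has positive probability under $\theta_k$. Thus $\theta_k$ eventually respects only DFAs that $\theta^*$ respects. Since $\theta^*\in\Theta_k$, maximality forces it to respect all of them. ∎

## 5 Case Studies

Our case studies are analytical. The first shows that (2) is optimal, and the other two examine AdvisoRL without folding. Every named label is a singleton set of propositions.

### Case Study I: The Ring Domain

The *ring* has states $1,\dots,m$ and starts at $1$. From $i<m$, every action leads to $i+1$ with the empty label. From $m$, every action leads to $1$, and the label is the name of the action.

**Theorem 4.** *For all $m,n\ge1$, there are a labeled MDP with $m$ states and two reward machines with $n$ states, both compatible with every DFA, such that the following holds. For any advice and any $h<m(2n-1)$, every learner converges to an optimal policy with probability at most $1/2$ for one of the two machines.*

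*Proof.* Take the ring with actions *yes* and *no*. The agent makes its $t$-th guess at step $tm$. Both machines $\mathsf A_0$ and $\mathsf A_1$ pay $0$ for a right guess and $-1$ for a wrong one. On other labels they pay $0$ and keep their state. They have no positive output, so they are compatible with every DFA.

For $n=1$, the right guess is *no* in $\mathsf A_0$ and *yes* in $\mathsf A_1$.

For $n\ge2$, both machines have states $0,\dots,n-1$ and start at $0$. The right guess is *yes* in state $n-1$ and *no* elsewhere. Any guess moves a state $v<n-1$ to $v+1$. It moves $n-1$ to $0$ in $\mathsf A_0$ and to $1$ in $\mathsf A_1$.

In both cases, the machines agree on the first $2n-2$ right guesses and disagree on the next. Each has optimal payoff $0$. For any policy, guess number $2n-1$ has the same distribution under both machines and is wrong under one of them. The two payoffs of the policy thus sum to at most $-\gamma^{m(2n-1)}$.

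If $h<m(2n-1)$, the learner's sequence of policies has the same distribution under both machines. The events that its payoffs tend to $0$ under $\mathsf A_0$ and under $\mathsf A_1$ are disjoint. One of them has probability at most $1/2$. ∎

These instances also belong to the model of Theorem 3, so that bound is optimal as well.

### Case Study II: Advice That Is Refuted Late

We use a theorem of Ang and Shallit (2009): for all $n,d\ge1$, there are DFAs over $\{0,1\}$ with $n$ and $d$ states whose shortest commonly accepted word has length exactly $nd-1$.

**Theorem 5.** *Let $n=|\mathsf A|$ and $n_{\max}=\max_i|\mathfrak D_i|$. AdvisoRL almost surely learns a machine equivalent to $\mathsf A$, and converges to an optimal policy, in each of these cases:*

1. *Every valid DFA in $D$ is compatible with $\mathsf A$, and $h\ge|\mathcal M|\max\{2n-1,\ n\,n_{\max}\}$.*
2. *The advice is arbitrary, and $h\ge|\mathcal M|\big(n\prod_i|\mathfrak D_i|+n-1\big)$.*

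*For all values of $|\mathcal M|$, $n$ and $n_{\max}\ge2$, the length in the first case is the least that guarantees learning an equivalent machine.*

*Proof.* An invalid DFA $\mathfrak D$ has a refutation of length at most $|\mathcal M|\,n\,|\mathfrak D|$. To see this, take a shortest path in the product of $\mathcal M$, $\mathsf A$ and $\mathfrak D$ to the source of a violating edge, and append that edge. By Lemma 2, the final advice is therefore valid in both cases.

In the first case, $\mathsf A$ is consistent with $X$ and compatible with the final advice. In the second, take the product of $\mathsf A$ with the remaining DFAs, and replace a positive output by $0$ whenever some DFA moves to a rejecting state. This machine is compatible with those DFAs, and by validity it is consistent with $X$.

Replacing outputs that do not occur in $X$ by $0$ preserves both properties. Minimality thus gives $|\mathsf H|\le n$ in the first case and $|\mathsf H|\le n\prod_i|\mathfrak D_i|$ in the second. In both, $h\ge|\mathcal M|(|\mathsf H|+n-1)$, and Lemmas 1 and 2 give the claims.

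For the last statement, let $d=n_{\max}\ge2$, so that $nd\ge2n-1$. Take the ring with $m$ states and actions $0$, $1$ and $c$. Let $B_1,B_2$ be the DFAs of Ang and Shallit, extended to ignore all labels other than $0$ and $1$. The machine $\mathsf A$ simulates $B_1$. It pays $1$ on $c$ if $B_1$ is in an accepting state, and pays $0$ otherwise. The only advice is the complement of $B_2$.

A shortest refutation contains $nd-1$ binary labels followed by $c$, so it has length $mnd$. If $h<mnd$, this invalid advice is never removed. Every hypothesis is then compatible with it and hence not equivalent to $\mathsf A$. ∎

### Case Study III: Advice That Is Never Refuted

The exponential dependence on $\ell$ in the second case of Theorem 5 cannot be avoided.

**Theorem 6.** *For all $\ell\ge1$ and $d\ge3$, there are a labeled MDP with at most $d\ell^2+2$ states, a one-state reward machine, and $\ell$ valid advice DFAs with $d$ states each, such that AdvisoRL almost surely fails to converge to an optimal policy whenever*
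$$d\ell^2+2\le h\le(d-1)^\ell.$$

*Proof.* Let $b=d-1$ and $Q=\{0,\dots,b-1,\dagger\}$. We use *ticks* $\mathsf t_1,\dots,\mathsf t_\ell$, a label $\mathsf o$, and labels $\mathsf c_{i,\beta}$ for $1\le i\le\ell$ and $0\le\beta<b$.

**The counter.** Tick $\mathsf t_j$ acts on the $i$-th coordinate of a vector in $Q^\ell$ by
$$f_i(\beta,j)=\begin{cases}\beta&\text{if }j<i,\\ \beta+1&\text{if }j=i\text{ and }\beta\in\{0,\dots,b-2\},\\ 0&\text{if }j>i\text{ and }\beta=b-1,\\ \dagger&\text{otherwise.}\end{cases}$$
Note that $\dagger$ is absorbing. Let $F(u)$ be the result of applying a word $u$ of ticks to the zero vector.

Read a vector without $\dagger$ as a base-$b$ number, least significant digit first. A tick that creates no $\dagger$ adds one to this number. Such a tick exists unless the vector is $\tau=(b-1,\dots,b-1)$. Hence some word $u^*$ of length $b^\ell-1$ has $F(u^*)=\tau$, and no shorter word does. Also, $F(\mathsf t_\ell^{\,b})=(\dagger,\dots,\dagger)$.

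**The environment.** The states are $s_I$, a sink $\bot$, and the reachable triples $(i,\beta,j)$ with $1\le i,j\le\ell$ and $\beta\in Q$. The actions are *ask* and *pass*. The transition probabilities do not depend on the action.

- From $s_I$, the process moves to $(i,0,1)$ for a uniformly random $i$, with label $\mathsf o$.
- From $(i,\beta,j)$, for each $j'$, it moves to $(i,f_i(\beta,j'),j')$ with probability $1/(2\ell)$ and label $\mathsf t_{j'}$.
- With the remaining probability $1/2$, it moves to $\bot$. The label is $\mathsf c_{i,\beta}$ if the action is *ask* and $\beta\ne\dagger$, and $\mathsf o$ otherwise.
- The sink loops with label $\mathsf o$.

The true machine pays $2$ on each $\mathsf c_{i,\beta}$, $1$ on $\mathsf o$, and $0$ otherwise. Always asking is optimal.

**The advice.** The DFA $\mathfrak D_i$ has state set $Q$, starts at $0$, and rejects only in $\dagger$. On $\mathsf t_j$ it applies $f_i(\cdot,j)$. On $\mathsf o$, and on $\mathsf c_{i',\beta}$ with $i'\ne i$, it moves to $0$. On $\mathsf c_{i,\beta}$ it moves to $0$ if its state is $\beta$. All other transitions lead to $\dagger$.

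An attainable sequence with positive last reward either ends in $\mathsf o$ or has the form $\mathsf o\,u\,\mathsf c_{i,\beta}$ with $F(u)_i=\beta$. All the DFAs accept these sequences, so the advice is valid and is never removed.

**The final hypothesis.** Let $W=\{F(u):|u|\le h-2\}$. The bounds on $h$ imply that $W$ contains $(\dagger,\dots,\dagger)$ but not $\tau$. Say that a machine state has *type* $v\in Q^\ell$ if it pays $1$ on $\mathsf o$, pays $2$ on $\mathsf c_{i,\beta}$ when $v_i=\beta$, and pays $0$ on $\mathsf c_{i,\beta}$ when $v_i\ne\beta$. A state has at most one type.

Let $\mathsf H$ be the final hypothesis of Lemma 2. Its outputs lie in $\{0,1,2\}$. For $|u|\le h-2$, its state after $\mathsf o\,u$ has type $F(u)$. Indeed, the positive outputs are forced by attainable sequences of length at most $h$, and the zero outputs are forced by compatibility. So $\mathsf H$ has a state of each type in $W$.

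Now consider the following machine with state set $W$, starting at the zero vector. A tick acts as above if the result lies in $W$, and $\mathsf o$ leads to the zero vector. Every other transition leads to $(\dagger,\dots,\dagger)$. State $v$ has type $v$ and pays $0$ on all remaining labels.

This machine pays the true rewards on attainable sequences of length at most $h$, so it is consistent with $X$. After any label sequence, its $i$-th coordinate is either $\dagger$ or the current state of $\mathfrak D_i$. It is therefore compatible with all the advice. Its outputs are permitted, since $\mathsf H$ also uses $1$ and $2$. By minimality, $|\mathsf H|\le|W|$. Hence *every* state of $\mathsf H$ has a type in $W$.

**The policy.** The state of $\mathsf H$ after $\mathsf o\,u^*$ has some type $v\ne\tau$. Choose $i$ with $v_i\ne b-1$. With a positive probability that does not depend on the policy, the environment selects this $i$ and produces $\mathsf o\,u^*$. It is then in a state $(i,b-1,j)$.

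If the next move goes to $\bot$, then $\mathsf H$ predicts reward $0$ for *ask* and $1$ for *pass*. Afterwards it predicts $1$ at every step in both cases. All other moves and labels are the same for the two actions. So *pass* is strictly better according to $\mathsf H$, and by Lemma 2 all sufficiently late policies choose it there. The true rewards are $2$ for *ask* and $1$ for *pass*. These policies thus fall short of the optimum by at least a fixed positive amount. ∎

For $d=3$ and $\ell=13$, the environment has at most $509$ states and (1) is at most $6108$. Yet AdvisoRL fails with $h=8192$. On the same instance, Algorithm 1 converges for every $h\ge509$.

This counterexample concerns the published encoding (Formulas (6)–(8) of Neider et al.), which enforces compatibility on all label sequences. Those authors remark that compatibility should be restricted to the sequences that the MDP admits. Suppose the inference routine were given that set and enforced compatibility only on it. Then $\mathsf A$ would satisfy every valid DFA, and the proof of the first case of Theorem 5 would cover arbitrary advice. Under that reading, (1) is sufficient, but Case Study II still forces the factor $n_{\max}$ for learning the rewards.

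## 6 Conclusion

For finite MDPs with reward machines, the worst-case episode length of advice-guided RL is exactly $|\mathcal M|(2|\mathsf A|-1)$. A polynomial-time folding step attains it for arbitrary advice and preserves the hypothesis's predictions on known edges within an episode. Without this step, AdvisoRL with its published encoding can need exponentially long episodes.

Our convergence results do not bound the number of episodes. It also remains to be seen for which classes of advice the bound of Corollary 1 can be achieved efficiently.
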